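\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bT{\mathbb T}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\bH{\mathbb H}
\def\bA{\mathbb A}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf When Do Drift Errors Average Out\\ in Optimal Order Execution?\\[2mm]
\large Minimax Rates for Linear Price Impact and Diffusive Factors on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

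\begin{abstract}
\citet{Schied} solved the Almgren--Chriss liquidation problem for a general semimartingale and suggested that errors in the drift may average out in this model, unlike in models with transient price impact. We determine when they do, and by how much, in a nonparametric factor model. Price impact is linear and known, with a temporary part and a completely monotone decay kernel, and trading rates are unconstrained. The price drift is a function of $d$ observable factors, which follow a stationary, uniformly elliptic diffusion on a torus. The drifts of the price and of the factors are unknown bounded measurable functions, the diffusion matrix is unknown and Lipschitz, and the martingale part of the price is arbitrary with bounded variance rate. We find the minimax excess cost of a trader who has seen a history of length $n$, up to constants that do not depend on the impact model. With temporary impact it is of order $1/n$ for $d\le3$, $(\log n)/n$ for $d=4$, and $n^{-4/d}$ for $d\ge5$. For purely transient impact with kernel $t^{-\alpha}$, $0<\alpha<1$, the critical dimension is $2+2\alpha$. For purely transient impact with exponential decay, the minimax excess cost does not tend to zero. The upper bound rests on a stability inequality in terms of the stationary fluxes of the model. The same inequality is false for the drifts themselves.
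\end{abstract}

\section{Introduction}

There are two ways of looking at the results of this paper.

The first is that of a trader who has to liquidate a large position. For the model of \citet{AC}, \citet{Schied} found the optimal strategy when the unaffected price is any square-integrable semimartingale. The strategy that minimizes expected costs does not involve the martingale part of the price. The model risk thus lies in the drift, which is notoriously hard to estimate. Schied noted that his formula contains the drift only under an integral, and suggested that errors in the drift may therefore average out. He contrasted this with transient price impact, for which \citet{LS} had found a direct dependence on the instantaneous drift.

We turn this suggestion into a question with a definite answer: how much does a trader lose by having to learn the price dynamics from a history of length $n$? We let the drift be a function of $d$ observable factors that follow a uniformly elliptic diffusion on a torus. All coefficients are unknown, and the drifts need only be bounded and measurable. Price impact is linear and known, with a completely monotone decay kernel. If $\psi(\omega)$ is the cost of letting the position oscillate at frequency $\omega$, then the minimax loss is of order
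\begin{equation}\label{introRate}
\frac1n\sum_{k=1}^{\lceil n^{1/d}\rceil}\frac{k^{d-1}}{\psi(k^2)},
\end{equation}
uniformly over all these impact models. In the Almgren--Chriss model with at most three factors this is $1/n$, the order one would pay for a single unknown parameter. So the suggestion holds in a strong form. For purely transient impact with exponential decay, \eqref{introRate} does not even tend to zero. The dividing line, however, does not run between temporary and transient impact. Under power-law decay $t^{-\alpha}$ with $0<\alpha<1$, the rate is again $1/n$ for one or two factors.

The second point of view is statistical. We exhibit control problems whose solution can be learned at the parametric rate although the drift has no uniformly consistent estimator in $L^2$. It is well known that weak norms allow fast rates; see \citet{BR} and, for diffusions under smoothness assumptions, \citet{DR} and \citet{NR}. \citet{CS} use a related effect in the impulse control of scalar diffusions, and \citet{Mou} bounds the error of policy evaluation for elliptic diffusions in a first-order Sobolev norm. Our difficulty is that the optimal strategy depends nonlinearly on the factor dynamics. Rough coefficients can resonate, so that a drift error that is small in the natural weak norm may be disproportionately expensive. We show that this cannot happen if the error is measured in the \emph{fluxes}, the products of the coefficients with the invariant density. These are also the quantities that have unbiased estimators. To our knowledge, both this stability inequality and the rate \eqref{introRate} are new.

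Section \ref{Background} describes the execution problem and earlier work on it. Section \ref{Results} states the results. It begins with three standard impact models, which are special cases of our main result, Theorem \ref{MainThm}. The stability inequality is Theorem \ref{StabThm}. Section \ref{Heuristics} explains informally where the rate comes from, and Section \ref{Proofs} contains the proofs.

\section{Background and problem formulation}\label{Background}

A position of $X$ shares is to be closed during $[0,T]$ along an absolutely continuous trajectory $(x_t)$ with $x_0=X$ and $x_T=0$. If $S$ is the unaffected price, trades are made at
$$
S^x_t=S_t+\eta\dot x_t+\int_0^tG(t-u)\dot x_u\,du .
$$
Here $\eta\ge0$ measures temporary impact. The decay kernel $G$ is assumed to be integrable on $(0,T)$ and completely monotone, so that $G(t)=\int_{[0,\infty)}e^{-rt}\,\nu(dr)$ for a nonnegative measure $\nu$. The Almgren--Chriss model has $\eta>0$ and constant $G$. The model of \citet{OW} has $\eta=0$ and exponential $G$. Power-law kernels were proposed on empirical grounds by \citet{BGPW}; see also \citet{GSS}. We allow for an inventory penalty with coefficient $\kappa\ge0$ and define the costs
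$$
\cC(x):=\int_0^TS^x_t\dot x_t\,dt+\kappa\int_0^Tx_t^2\,dt=\int_0^TS_t\dot x_t\,dt+\cE(x),
$$
where $\cE$ is the nonnegative quadratic form
$$
\cE(x)=\int_0^T(\eta\dot x_t^2+\kappa x_t^2)\,dt+\frac12\int_0^T\!\!\int_0^TG(|t-u|)\dot x_t\dot x_u\,du\,dt .
$$

In the Almgren--Chriss model with $\kappa=0$, the expected costs are minimized by
\begin{equation}\label{SchiedFormula}
x_t=\frac{T-t}T\bigg(X+\frac1{2\eta}\int_0^t\frac T{(T-r)^2}\,\bE\Big[\int_r^T(T-u)\,dS_u\,\Big|\,\cF_r\Big]\,dr\bigg).
\end{equation}
This is Theorem 2 of \citet{Schied} with vanishing risk term.\footnote{In Corollary 2 of the arXiv version of that paper, the integral appears with the opposite sign.} The formula suggests the following.

\begin{description}
\item[First problem:] Suppose that the trader follows the optimal strategy of a wrong model. In which sense must that model be close to the true one for the excess costs to be small, and how does this depend on the price impact?
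\end{description}

Optimal strategies for a known drift have since been found in many models. We mention \citet{LN} and \citet{NV}, \citet{FSS} for power-law kernels, and \citet{AN} for general propagators. That trading costs reduce the value of quickly decaying signals is a main insight of \citet{GP}; a recent spectral treatment is \citet{Smerlak}. These works take the dynamics of the signal as given. \citet{BGP} and \citet{CJ} let the trader learn a drift by filtering within a parametric model. \citet{NZ} study the learning of the kernel $G$, which is complementary to our question.

\begin{description}
\item[Second problem:] Suppose that the trader has no parametric model, neither for the drift nor for the factors that drive it, and has observed the market for a time $n$. What are the smallest excess costs that can be guaranteed?
\end{description}

The answer to the first problem will give the upper bound in the second.

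\section{Main results}\label{Results}

A \emph{round trip} is a function $v\in H^1_0(0,T)$, extended by zero to $\bR$. With $\wh v(\omega)=\int e^{-i\omega t}v_t\,dt$, Plancherel's theorem gives
\begin{equation}\label{psiDef}
\cE(v)=\frac1{2\pi}\int_\bR\psi(\omega)|\wh v(\omega)|^2\,d\omega,\qquad
\psi(\omega):=\kappa+\eta\omega^2+\int_{(0,\infty)}\frac{r\omega^2}{r^2+\omega^2}\,\nu(dr).
\end{equation}
An \emph{impact model} is a triple $(\eta,G,\kappa)$ as above for which $\psi$ does not vanish identically. On $(0,\infty)$, $\psi$ is nondecreasing and $\psi(\omega)/\omega^2$ is nonincreasing. Hence, for $\lambda>0$,
\begin{equation}\label{doubling}
\psi(\lambda)\min\{1,\omega^2/\lambda^2\}\le\psi(\omega)\le\psi(\lambda)\max\{1,\omega^2/\lambda^2\}.
\end{equation}

Fix integers $d\ge1$ and $s\ge0$ and a number $B\ge1$, and let $\bT^d=\bR^d/\bZ^d$. By $\Theta_s$ we denote the set of all triples $\theta=(b,\beta,a)$ of a scalar, a vector and a symmetric matrix function on $\bT^d$ such that, entry by entry,
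$$
\|b\|_{W^{s,\infty}}\le B,\qquad\|\beta\|_{W^{s,\infty}}\le B,\qquad\|a\|_{W^{s+1,\infty}}\le B,
$$
and such that all eigenvalues of $a$ are at least $1/B$. The case of main interest is $s=0$, in which $b$ and $\beta$ are just bounded and measurable.

Let $n\ge2$. A \emph{market model} $\bP$ with coefficients $\theta$ is a filtered probability space with time set $[-n,T]$ that satisfies the usual conditions and carries processes with
\begin{equation}\label{model}
dS_t=b(Y_t)\,dt+dM_t,\qquad dY_t=\beta(Y_t)\,dt+a(Y_t)^{1/2}\,dW_t .
\end{equation}
Here $W$ is a $d$-dimensional $(\cF_t)$-Brownian motion, $Y$ is stationary as a process on $\bT^d$, and $S_{-n}\in L^2$. The process $M$ is any square-integrable c\`adl\`ag martingale with $d\langle M\rangle_t\le B\,dt$. It may jump, have stochastic volatility, and be correlated with $W$. In particular, the price may itself be one of the factors. We write $\rho$ for the invariant density of $Y$ and $(P_\tau)$ for its transition semigroup.

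As in \citet{Schied}, $\cX(T,X)$ is the class of adapted, absolutely continuous strategies with $x_0=X$, $x_T=0$ and $\bE[\int_0^T\dot x_t^2\,dt]<\infty$. The \emph{regret} of a strategy is
$$
\Reg_\bP(x):=\bE[\,\cC(x)\,]-\inf_{x'\in\cX(T,X)}\bE[\,\cC(x')\,].
$$
A \emph{trading rule} is a measurable, nonanticipative functional of the path of $(S,Y)$ on $[-n,T]$ that yields a strategy in $\cX(T,X)$ in every market model. The \emph{minimax regret} is
$$
\cR_n:=\inf_{\text{trading rules }x}\ \sup_\bP\ \Reg_\bP(x),
$$
where $\bP$ runs through all market models with coefficients in $\Theta_s$.

\begin{theorem}\label{ExamplesThm}
Consider one of the following impact models, with any $\kappa\ge0$.
\begin{itemize}
\item[\rm(a)] $\eta>0$ and $G$ is any kernel as above. Put $d_*=4$.
\item[\rm(b)] $\eta=0$ and $G(t)=t^{-\alpha}$ with $0<\alpha<1$. Put $d_*=2+2\alpha$.
\item[\rm(c)] $\eta=0$ and $G(t)=e^{-rt}$ with $r>0$. Put $d_*=0$.
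\end{itemize}
Then, up to constants independent of $n$, the minimax regret over $\Theta_s$ satisfies
$$
\cR_n\asymp\begin{cases}
1/n&\text{if }d<d_*,\\
(\log n)/n&\text{if }d=d_*,\\
n^{-(d_*+2s)/(d+2s)}&\text{if }d>d_*.
\end{cases}
$$
\end{theorem}

In case (c) we obtain $n^{-2s/(d+2s)}$, the classical rate for estimating $b$ in squared $L^2$-norm. So nothing averages out in this case. Theorem \ref{ExamplesThm} follows from one formula that covers all impact models.

\begin{theorem}\label{MainThm}
There are constants $0<c<C$, depending only on $d$, $s$, $B$ and $T$, such that for every impact model, every $X$, and all $n\ge2$, the minimax regret over $\Theta_s$ satisfies
$$
c\,r_n\le\cR_n\le C\,r_n,\qquad\text{where}\quad r_n:=\frac1n\sum_{k=1}^K\frac{k^{d-1}}{\psi(k^2)},\quad K:=\big\lceil n^{1/(d+2s)}\big\rceil .
$$
The lower bound holds even if the trader knows that $Y$ and $M$ are independent standard Brownian motions.
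\end{theorem}

Thus ignorance of the factor dynamics and of the law of $M$ costs no more than a constant factor.

\begin{corollary}\label{CriterionCor}
For every $s$, we have $\cR_n=O(1/n)$ if and only if $\int_1^\infty\omega^{d/2-1}\psi(\omega)^{-1}\,d\omega<\infty$. For $s=0$ and every $d$, we have $\cR_n\to0$ if and only if $\eta>0$ or $G'(0+)=-\infty$.
\end{corollary}

\begin{remark}[Small trading costs]
Since its constants do not depend on the impact model, Theorem \ref{MainThm} also describes the passage to a frictionless market. Take constant $G$, $0<\eta\le\kappa$, $s=0$ and $d\le3$. Then $\psi(k^2)=\kappa+\eta k^4$ and
$$
\cR_n\asymp\frac1\kappa\min\Big\{1,\frac{(\kappa/\eta)^{d/4}}n\Big\}.
$$
So the trader effectively has to learn $(\kappa/\eta)^{d/4}$ parameters. \hfill$\diamondsuit$
\end{remark}

To answer the first problem we need a version of \eqref{SchiedFormula} for every impact model. Let $\bH$ be the completion of $H^1_0(0,T)$ in the norm $\|v\|=\cE(v)^{1/2}$. Let $\bH_t$ be the closure of $H_0^1(t,T)$ in $\bH$, with $\bH_T=\{0\}$, and let $Q_t$ be the orthogonal projection onto $\bH_t$. For $f\in L^2(0,T)$ define $\Gamma f\in\bH$ by $\langle\Gamma f,v\rangle=\int_0^Tf_uv_u\,du$ for all round trips $v$. Let $x^{\rm lin}_t=X(1-t/T)$, and let $\bar x$ be the minimizer of $\cE$ on $x^{\rm lin}+\bH$.

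Let $\bA$ be the closure of $\cX(T,0)$ in $L^2(\bP;\bH)$. We call the elements of $x^{\rm lin}+\bA$ \emph{generalized strategies} and extend the regret to them by continuity. For $\eta>0$ they are just the elements of $\cX(T,X)$. For $m\in\mathbb N$ put $t_i=i2^{-m}T$ and $\Delta_i=Q_{t_i}-Q_{t_{i+1}}$, and define
\begin{equation}\label{Vm}
V^\theta_m:=\frac12\sum_{i=0}^{2^m-1}\Delta_i\Gamma\big[u\mapsto P_{u-t_i}b(Y_{t_i})\big].
\end{equation}
Functions of the lead time $u-t_i$ are set to zero for $u<t_i$.

\begin{proposition}\label{StrategyProp}
{\rm(a)} In every market model with coefficients $\theta\in\Theta_0$, the sequence $V_m^\theta$ converges in $L^2(\bP;\bH)$ to some $V^\theta\in\bA$. With $x^\theta:=\bar x+V^\theta$, every generalized strategy satisfies
$$
\Reg_\bP(x)=\bE\big[\,\|x-x^\theta\|^2\,\big].
$$
{\rm(b)} Let $\theta'\in\Theta_0$ have a continuous price drift $b'$. Then $V^{\theta'}_m$ converges for every continuous path of $Y$. Hence $x^{\theta'}$ is defined in every market model. It is a generalized strategy, and it is the limit in $L^2(\bP;\bH)$, uniformly in $\bP$, of trading rules.
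\end{proposition}

Part (a) is the certainty equivalence principle, which also underlies the solutions quoted in Section \ref{Background}. The sums \eqref{Vm} are of the type used in triangular factorization \citep{GK}.

For a function $f$ on $\bT^d$ and $k\in\bZ^d$, let $e_k(y)=e^{-2\pi ik\cdot y}$, $\wh f(k)=\int fe_k\,dy$ and $\lambda_k=1+4\pi^2|k|^2$. We collect the Fourier coefficients of the fluxes in the vector
$$
\Phi_k(\theta):=\Big(\wh{\rho b}(k),\ \wh{\rho\beta}(k),\ \lambda_k^{1/2}\wh\rho(k),\ \lambda_k^{1/2}\wh{\rho a}(k)\Big)
$$
and define
$$
D(\theta,\theta')^2:=\sum_{k\in\bZ^d}\frac{|\Phi_k(\theta)-\Phi_k(\theta')|^2}{\psi(\lambda_k)} .
$$
For $\eta>0$, this compares $\rho b$ and $\rho\beta$ in $H^{-2}$, and $\rho$ and $\rho a$ in $H^{-1}$.

\begin{theorem}\label{StabThm}
There is a constant $C$, depending only on $d$, $B$ and $T$, with the following property. For every impact model, every market model $\bP$ with coefficients $\theta\in\Theta_0$, and every $\theta'\in\Theta_0$ with continuous $b'$,
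$$
\Reg_\bP(x^{\theta'})\le C\,D(\theta,\theta')^2 .
$$
\end{theorem}

The trading rule behind Theorem \ref{MainThm} can now be described. Compute
\begin{equation}\label{empirical}
\wt\Phi_k:=\frac1{n-1}\int_{-n}^{-1}e_k(Y_t)\,\Big(dS_t,\ dY_t,\ \lambda_k^{1/2}dt,\ \lambda_k^{1/2}d[Y]_t\Big),\qquad|k|_\infty\le K.
\end{equation}
Choose $\wt\theta\in\Theta_s$ whose fluxes nearly minimize the weighted distance to these numbers, and follow $x^{\wt\theta}$.

\begin{remark}[Fluxes cannot be replaced by drifts]\label{ResonanceRem}
Consider the Almgren--Chriss model with $\kappa=0$. Let $d=1$, $a=1$, $b(y)=\sin(2\pi ly)$ and $\beta(y)=\cos(2\pi ly)$ for a large integer $l$. Suppose that the trader ignores both drifts and uses $\theta'=(0,0,1)$. The squared $H^{-2}$-norm of the drift error is of order $l^{-4}$. But $\rho$ is proportional to $\exp(\sin(2\pi ly)/(\pi l))$, and so $\bar b:=\int b\rho\,dy\sim1/(2\pi l)$. Since $\bE[V^\theta]=\frac12\bar b\,\Gamma1$, Jensen's inequality shows that the regret is at least $\frac14\bar b^2\|\Gamma1\|^2$, which is of order $l^{-2}$. \hfill$\diamondsuit$
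\end{remark}

If only the price drift is misspecified, stability survives additional nonlinear costs and constraints, such as the no-buy constraint.

\begin{corollary}\label{ConstraintCor}
Let $f:\bR\to[0,\infty]$ be convex with $f(-X/T)<\infty$. In a market model with coefficients $\theta=(b,\beta,a)\in\Theta_0$, define on $\cX(T,X)$
$$
J_b(x):=\bE\Big[\,\cE(x)+\int_0^T\big(f(\dot x_t)-x_tb(Y_t)\big)\,dt\Big].
$$
If $\theta'=(b',\beta,a)\in\Theta_0$ and $J_{b'}(x')\le\inf J_{b'}+\varepsilon$, then $J_b(x')\le\inf J_b+2\varepsilon+C\,D(\theta,\theta')^2$, where $C$ depends only on $d$, $B$ and $T$.
\end{corollary}

\begin{remark}[What is not covered]
We do not know whether Theorem \ref{MainThm} extends to nonlinear impact or to the no-buy constraint when the factor dynamics are unknown. Our proofs use that the factors are Markovian, nondegenerate, confined to a compact space and observed continuously. The trading rule uses $s$, $B$ and the impact model, and we make no claim about its computational cost. \hfill$\diamondsuit$
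\end{remark}

\section{Heuristic derivation of the rate}\label{Heuristics}

This section is not used in the proofs. Suppose first that $Y$ is a Brownian motion. The $k$th Fourier mode of $b$ is then a signal that is forgotten at a rate of order $|k|^2$. To profit from it, the trader must vary the position at this frequency. An amplitude $h$ earns about $h|\wh b(k)|$ and costs about $h^2\psi(|k|^2)$. So the mode is worth about $|\wh b(k)|^2/\psi(|k|^2)$, and an error in $\wh b(k)$ is charged with the same weight. Each coefficient can be estimated with variance $1/n$. Estimating the modes up to $K$ and ignoring the others therefore costs
$$
\frac1n\sum_{|k|\le K}\frac1{\psi(\lambda_k)}+\frac{K^{-2s}}{\psi(K^2)},
$$
and the best choice of $K$ leads to $r_n$. For $\psi(\omega)=\omega^2$, the sum is bounded in $K$ exactly when the Green function of Brownian motion is locally square-integrable. This explains the critical dimension four.

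Now let the generator $L$ of $Y$ be unknown. Discounted forecasts of the drift solve $(z-L)U=b$. A change of $\beta$ changes the left-hand side by a product of the drift error with $\nabla U$. If both oscillate at the same high frequency, the product has a slowly varying part, as in Remark \ref{ResonanceRem}. After multiplication by $\rho$, however, the equation reads
$$
z\rho U-\tfrac12\dv(\rho a\nabla U)-j\cdot\nabla U=\rho b,\qquad j:=\rho\beta-\tfrac12\dv(\rho a).
$$
Its coefficients are linear in the fluxes, and stationarity means that $\dv j=0$. A divergence-free field is a constant plus the divergence of an antisymmetric matrix. So the dangerous first-order term can be moved into the second-order term, where one derivative falls on the test function. This device is familiar from the theory of diffusions in incompressible flows; see \citet{Osada}. It gains the one derivative that is lost in Remark \ref{ResonanceRem}.

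\section{Proofs}\label{Proofs}

The letters $c$ and $C$ denote positive constants that depend only on $d$, $B$ and $T$, and on $s$ where $s$ occurs. They never depend on the impact model. The symbol $\asymp$ refers to such constants, except in Theorem \ref{ExamplesThm}. We write $\|\cdot\|_r$ for the norm of $L^r$ with respect to Lebesgue measure, and $\|f\|_{H^r}^2=\sum_k\lambda_k^r|\wh f(k)|^2$ on $\bT^d$.

We first check that $\Gamma:L^2(0,T)\to\bH$ is well defined and bounded. A round trip satisfies $|\wh v(\omega)|^2\le T\|v\|_2^2$. So the frequencies $|\omega|\le1/T$ carry at most the fraction $1/\pi$ of $\|v\|_2^2$, and $\cE(v)\ge(1-1/\pi)\psi(1/T)\|v\|_2^2$. Note also that $Q_t\Gamma f$ depends only on the restriction of $f$ to $(t,T)$.

\begin{lemma}\label{ComparisonLemma}
Let $0\le t<t'\le T$ and $Q=Q_t-Q_{t'}$. Let $\mu$ be a probability measure on $\bT^d$, $F\in L^2(du\otimes\mu)$ and $g\in L^2(0,T)$. If $\|F(u,\cdot)\|_{L^2(\mu)}\le g(u)$ for almost all $u\in(t,T)$, then
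$$
\int\|Q\Gamma F(\cdot,y)\|^2\,\mu(dy)\le\|Q\Gamma g\|^2 .
$$
In particular, $\|Q\Gamma f\|\le\|Q\Gamma g\|$ if $|f|\le g$ on $(t,T)$.
\end{lemma}

\noindent{\bf Proof:} We use the maximum principle for Dirichlet forms. Comparing Fourier transforms shows that, for round trips,
$$
\cE(v)=\int(\eta\dot v^2+\kappa v^2)\,du+\frac14\iint_{\bR^2}G''(|u-u'|)(v_u-v_{u'})^2\,du\,du'.
$$
Since $G''\ge0$, we have $\cE(|v|)\le\cE(v)$ and $\cE(v\vee v')+\cE(v\wedge v')\le\cE(v)+\cE(v')$.

Let $f\ge0$ and $I(v)=\cE(v)-2\int fv\,du$. A sequence in $H_0^1(t,T)$ minimizes $I$ on this space if and only if it converges to $Q_t\Gamma f$. Take minimizing sequences $(v_l)$ in $H^1_0(t,T)$ and $(v'_l)$ in $H^1_0(t',T)$. Passing to absolute values, we may assume them nonnegative. Then $v_l\vee v'_l\in H_0^1(t,T)$, $v_l\wedge v'_l\in H_0^1(t',T)$, and
$$
I(v_l\vee v'_l)+I(v_l\wedge v'_l)\le I(v_l)+I(v'_l).
$$
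So these two sequences are minimizing as well. For $\wt f\ge0$ it follows that
$$
\langle Q\Gamma f,Q\Gamma\wt f\rangle=\langle Q\Gamma f,\Gamma\wt f\rangle=\lim_l\int\wt f\,(v_l\vee v'_l-v_l\wedge v'_l)\,du\ge0 .
$$

Hence $f\mapsto\|Q\Gamma f\|$ is nondecreasing on nonnegative functions, and it suffices to treat $g(u)=\|F(u,\cdot)\|_{L^2(\mu)}$. By continuity we may assume that $F(u,y)=\sum_l1_{A_l}(u)h_l(y)$ with finitely many disjoint sets $A_l$. The left-hand side then equals $\sum_{l,l'}\langle h_l,h_{l'}\rangle_{L^2(\mu)}\langle Q\Gamma1_{A_l},Q\Gamma1_{A_{l'}}\rangle$. The second factors are nonnegative, so the Cauchy--Schwarz inequality for the first factors gives the claim. \qed

\bigskip\noindent{\bf Proof of Proposition \ref{StrategyProp}:} (a) For $x\in\cX(T,X)$ we have $\bE[\int_0^T(M_t-M_0)\dot x_t\,dt]=\bE[(M_T-M_0)(x_T-x_0)]=0$, as in \citet[Proposition 1]{Schied}. Integration by parts thus gives
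$$
\bE[\,\cC(x)\,]=-X\bE[S_0]+\bE\Big[\,\cE(x)-\int_0^Tx_tb(Y_t)\,dt\Big]=\text{const}+\bE\big[\,\|x-\bar x-\xi\|^2\big],
$$
where $\xi:=\frac12\Gamma[b(Y_\cdot)]$. Let $\Pi$ be the orthogonal projection of $L^2(\bP;\bH)$ onto $\bA$. Since $x^{\rm lin}+\bA=\bar x+\bA$, we get $\Reg_\bP(x)=\bE[\|x-\bar x-\Pi\xi\|^2]$. It remains to show that $V^\theta_m\to\Pi\xi$.

The spaces
$$
\bA_m:=\sum_iL^2(\cF_{t_i};\bH_{t_i})=\bigoplus_iL^2(\cF_{t_i};\Delta_i\bH)
$$
are closed, increase with $m$, and are contained in $\bA$. The projection of $\xi$ onto $\bA_m$ is $\sum_i\Delta_i\bE[\xi\,|\,\cF_{t_i}]$, which equals $V_m^\theta$ by the Markov property.

We show that $\bigcup_m\bA_m$ is dense in $\bA$. Let $v\in\cX(T,0)$ and $h=2^{-m}T$. Let $v^m$ be the piecewise linear function with $v^m_0=v^m_T=0$ and $v^m_{t_{i+1}}=v_{t_i}$ for $0\le i\le2^m-2$. It is the sum of the $v_{t_i}$ times tent functions on $[t_i,t_{i+2}]$, so $v^m\in\bA_m$. On $[0,T-h]$, its derivative is a local average of $\dot v$, delayed by $h$. Moreover,
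$$
\int_{T-h}^T(\dot v^m_t)^2\,dt=\frac{v_{T-2h}^2}h\le2\int_{T-2h}^T\dot v_t^2\,dt.
$$
Hence $\dot v^m\to\dot v$ in $L^2(0,T)$ and $\|\dot v^m\|_2^2\le3\|\dot v\|_2^2$. The norm of $H^1_0$ is stronger than that of $\bH$, so $v^m\to v$ in $L^2(\bP;\bH)$.

(b) By the Feller property, $(\tau,y)\mapsto P'_\tau b'(y)$ is continuous on $[0,T]\times\bT^d$. Put $f(t,u)=P'_{u-t}b'(Y_t)$ and
$$
o_m:=\sup\big\{|f(t,u)-f(t',u)|:\ 0\le t\le t'\le u\le T,\ t'-t\le2^{-m}T\big\}.
$$
For $m'>m$, expand $V_m^{\theta'}-V^{\theta'}_{m'}$ along the finer partition. The summands are orthogonal, and Lemma \ref{ComparisonLemma} gives $\|V_m^{\theta'}-V_{m'}^{\theta'}\|\le o_m\|\Gamma1\|$. We have $o_m\le2B$, and $o_m\to0$ for every continuous path. Since the coefficients of $Y$ are uniformly bounded, $o_m\to0$ also in probability, uniformly in $\bP$. So $V^{\theta'}_m\in\bA_m$ converges pathwise and, uniformly in $\bP$, in $L^2(\bP;\bH)$.

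Finally, the $i$th summand of $V_m^{\theta'}$ is a continuous function of $Y_{t_i}\in\bT^d$ with values in $\bH_{t_i}$. It is therefore a uniform limit of Borel functions with finitely many values in $H^1_0(t_i,T)$. Approximating also $\bar x-x^{\rm lin}$ by round trips, we obtain the required trading rules. \qed

\bigskip
For a function $F\in L^2(0,T)$ of the lead time, define the bounded quadratic form
$$
q_m(F):=\sum_i\big\|\Delta_i\Gamma[F(\cdot-t_i)]\big\|^2 .
$$
By orthogonality and stationarity, in a market model with coefficients $\theta$,
\begin{equation}\label{isometry}
\bE\big[\,\|V_m^\theta-V_m^{\theta'}\|^2\big]=\frac14\int q_m\big(P_\cdot b(y)-P'_\cdot b'(y)\big)\rho(y)\,dy .
\end{equation}
The next lemma gives the value of a signal that decays at rate $\lambda$.

\begin{lemma}\label{wLemma}
For $\lambda\ge0$, the numbers $q_m(e^{-\lambda\cdot})$ increase to a limit $w(\lambda)$, and $w(\lambda)\asymp1/\psi(1+\lambda)$.
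\end{lemma}

\noindent{\bf Proof:} The function $N(t)=\|Q_t\Gamma e^{-\lambda\cdot}\|^2$ is nonincreasing, and $N(T)=0$. Summation by parts shows that
$$
q_m(e^{-\lambda\cdot})=\sum_ie^{2\lambda t_i}\big(N(t_i)-N(t_{i+1})\big)\ \uparrow\ w(\lambda):=N(0)+2\lambda\int_0^Te^{2\lambda t}N(t)\,dt .
$$
By Lemma \ref{ComparisonLemma}, $w(1+\lambda)\le w(\lambda)\le e^{2T}w(1+\lambda)$. So it suffices to prove $w(\lambda)\asymp1/\psi(\lambda)$ for $\lambda\ge1$. We have
$$
e^{2\lambda t}N(t)=\sup_{0\ne v\in H_0^1(t,T)}\frac1{\cE(v)}\Big(\int_t^Tv_ue^{-\lambda(u-t)}\,du\Big)^2 .
$$
Extend the exponential to $\bR$ as an odd function of $u-t$. Its Fourier transform has modulus $2|\omega|/(\lambda^2+\omega^2)$. By \eqref{psiDef}, the Cauchy--Schwarz inequality and \eqref{doubling},
$$
e^{2\lambda t}N(t)\le\frac1{2\pi}\int\frac{4\omega^2\,d\omega}{(\lambda^2+\omega^2)^2\psi(\omega)}\le\frac2{\pi\psi(\lambda)}\int\frac{d\omega}{\lambda^2+\omega^2}=\frac2{\lambda\psi(\lambda)} .
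$$
This gives the upper bound. For $t\le T/2$, let $v$ be the tent function of height one on $[t,t+T/(2\lambda)]$. By \eqref{doubling}, $\cE(v)\le\psi(\lambda)(\|v\|_2^2+\lambda^{-2}\|\dot v\|_2^2)\le C\psi(\lambda)/\lambda$. Also $\int v_ue^{-\lambda(u-t)}\,du\ge c/\lambda$. Hence $e^{2\lambda t}N(t)\ge c/(\lambda\psi(\lambda))$, which gives the lower bound. \qed

\bigskip
We turn to the factors. For $\theta\in\Theta_0$ let $L=\frac12\sum_{i,l}a_{il}\partial_i\partial_l+\beta\cdot\nabla$. The martingale problem for $L$ is well posed and defines a Feller process \citep{SV}. Put $j=\rho\beta-\frac12\dv(\rho a)$. The invariance of $\rho$ means that $\dv j=0$. We have
\begin{equation}\label{decomposition}
L=L_0+\rho^{-1}j\cdot\nabla,\qquad\text{where}\quad L_0h:=\frac1{2\rho}\dv(\rho a\nabla h),
\end{equation}
and the adjoint of $L$ in $L^2(\rho)$ is $L^*=L_0-\rho^{-1}j\cdot\nabla$. We fix $p:=4d$. The inequalities of H\"older, Sobolev and Gagliardo--Nirenberg give
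\begin{equation}\label{products}
\|gh\|_2\le C\|g\|_p\|h\|_{H^{1/2}},\qquad\|g\|_\infty\le C\|g\|_p^{3/4}\|g\|_{W^{1,p}}^{1/4}.
\end{equation}
In particular, multiplication by a function in $W^{1,p}$ is bounded on $H^1$, and hence on $H^{-1}$. The following lemma collects the classical estimates that we need.

\begin{lemma}\label{EllipticLemma}
The following hold uniformly in $\theta\in\Theta_0$.
\begin{itemize}
\item[\rm(a)] $c\le\rho\le C$ and $\|\rho\|_{W^{1,p}}\le C$. If $\theta\in\Theta_s$, then $\|\rho\|_{H^{s+1}}\le C$.
\item[\rm(b)] The transition density of $Y$ on $\bT^d$ over any time $\tau\ge1$ is at most $C$.
\item[\rm(c)] There is a sector $\Sigma=\{z:|\arg(z-z_0)|\le\vartheta\}\subset\{|z|\ge1\}$, with $z_0>0$ and $\vartheta\in(\pi/2,\pi)$ depending only on $d$ and $B$, such that for $z\in\Sigma$, $r\in\{2,p\}$ and $A\in\{L,L_0,L^*\}$, the map $z-A:W^{2,r}\to L^r$ is bijective and
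$$
|z|\,\|h\|_r+|z|^{1/2}\|h\|_{W^{1,r}}+\|h\|_{W^{2,r}}\le C\|(z-A)h\|_r .
$$
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} The first two bounds in (a) are Harnack's inequality and the Sobolev estimate for stationary Fokker--Planck equations with Lipschitz diffusion matrix and bounded drift \citep[Chapter 1]{BKRS}. The third follows by induction from $\dv(a\nabla\rho)=\dv((2\beta-\dv a)\rho)$ and interior regularity \citep[Theorems 8.8 and 8.10]{GT}. As $a$ is Lipschitz, $L$ is an operator in divergence form with bounded first-order coefficients. So (b) follows from the Gaussian upper bound of \citet{Aronson} at time one and the Chapman--Kolmogorov equation.

For the operator $\frac12\sum a_{il}\partial_i\partial_l$, (c) is Agmon's resolvent estimate; see \citet[Section 3.1 and Proposition 2.1.11]{Lunardi}. By (a), each of $L$, $L_0$ and $L^*$ differs from this operator by a first-order term with coefficients bounded in $L^p$. By \eqref{products} and interpolation, such a term has $L^r$-norm at most $\varepsilon\|h\|_{W^{2,r}}+C_\varepsilon\|h\|_r$ for every $\varepsilon>0$. It is absorbed by increasing $z_0$. \qed

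\bigskip
Thus $L$ generates an analytic semigroup. By It\^o's formula for Sobolev functions \citep{Krylov}, this semigroup is $(P_\tau)$. The operator $L_0$ with domain $H^2$ is self-adjoint and nonpositive in $L^2(\rho)$ and has compact resolvent. We denote its semigroup by $(P^0_\tau)$.

The next lemma is the central estimate. Primes refer to $\theta'$, and $\delta$ denotes differences, so that $\delta(\rho b)=\rho b-\rho'b'$.

\begin{lemma}\label{ForecastLemma}
Let $\theta,\theta'\in\Theta_0$, $D=D(\theta,\theta')$ and $g=\delta(\rho b)/\rho$. For $0<\tau\le T$,
$$
\|P_\tau b-P'_\tau b'-P^0_\tau g\|_2\le CD\sum_{l=0}^\infty2^{-l/4}\psi(2^l)^{1/2}e^{-2^l\tau}.
$$
\end{lemma}

\noindent{\bf Proof:} For $\lambda\ge1$ let
$$
\chi(\lambda):=\sup_{1\le\mu\le\lambda}\mu^{-1/4}\psi(\mu)^{1/2}.
$$
This function is nondecreasing, and $\chi(\lambda)/\lambda$ is nonincreasing by \eqref{doubling}. Fix $z\in\Sigma$ and put $\lambda=|z|$, $U=(z-L)^{-1}b$, $U'=(z-L')^{-1}b'$ and $U^0=(z-L_0)^{-1}g$. We claim that
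\begin{equation}\label{resolventClaim}
\|U-U'-U^0\|_2\le CD\chi(\lambda)/\lambda .
\end{equation}

\emph{Step 1: an identity that is linear in the flux errors.} By \eqref{decomposition} and $\rho'(z-L')U'=\rho'b'$,
$$
\rho(z-L)(U-U')=\delta(\rho b)-z\,\delta\rho\,U'+\tfrac12\dv\big(\delta(\rho a)\nabla U'\big)+\delta j\cdot\nabla U' .
$$
Since $\dv\delta j=0$, we can write $\delta j_i=\bar\jmath_i+\sum_l\partial_l\Omega_{il}$. Here $\bar\jmath=\int\delta(\rho\beta)\,dy$, and $\Omega_{il}$ is the function with mean zero whose Laplacian is $\partial_l\delta j_i-\partial_i\delta j_l$. The matrix $\Omega$ is antisymmetric, so $\sum_{i,l}\Omega_{il}\partial_i\partial_lU'=0$.

Let $\|h\|_2\le1$, $\varphi=(z-L^*)^{-1}h$ and $\varphi_0=(z-L_0)^{-1}h$. We multiply the identity by $\varphi$, integrate by parts, and subtract $\int U^0h\rho=\int\delta(\rho b)\varphi_0$. This yields
\begin{equation}\label{fourTerms}
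\begin{split}
\int(U-U'-U^0)h\rho={}&\int\delta(\rho b)(\varphi-\varphi_0)+\int\varphi\,\bar\jmath\cdot\nabla U'\\
&-\int\delta\rho\;zU'\varphi-\sum_{i,l}\int\Big(\tfrac12\delta(\rho a_{il})+\Omega_{il}\Big)\partial_iU'\,\partial_l\varphi .
\end{split}
\end{equation}
By Lemma \ref{EllipticLemma}(c) and interpolation,
\begin{equation}\label{scales}
\|\varphi\|_{H^r}\le C\lambda^{r/2-1}\quad(0\le r\le2),\qquad\|U'\|_{W^{r,p}}\le C\lambda^{r/2-1}\quad(r=0,1,2).
\end{equation}

\emph{Step 2: the first two terms.} We have $(z-L_0)(\varphi-\varphi_0)=-\rho^{-1}j\cdot\nabla\varphi$. By \eqref{products}, the right-hand side has $L^2$-norm at most $C\|\varphi\|_{H^{3/2}}\le C\lambda^{-1/4}$. By \eqref{doubling} and Lemma \ref{EllipticLemma}(c), the first term of \eqref{fourTerms} is therefore bounded in modulus by
$$
D\psi(\lambda)^{1/2}\big(\|\varphi-\varphi_0\|_2+\lambda^{-1}\|\varphi-\varphi_0\|_{H^2}\big)\le CD\psi(\lambda)^{1/2}\lambda^{-5/4}\le CD\chi(\lambda)/\lambda .
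$$
Since $|\bar\jmath|\le D\psi(1)^{1/2}\le D\chi(\lambda)$, the second term is bounded by $CD\chi(\lambda)\lambda^{-3/2}$.

\emph{Step 3: the remaining terms.} Each of them has the form $\int fg_1g_2$, where $f$ is $\delta\rho$ or $\frac12\delta(\rho a_{il})+\Omega_{il}$, and $(g_1,g_2)$ is $(zU',\varphi)$ or $(\lambda^{1/2}\partial_iU',\lambda^{-1/2}\partial_l\varphi)$. Since $\lambda_k^{1/2}|\wh\Omega(k)|\le C|\wh{\delta j}(k)|\le C|\delta\Phi_k|$, we have in all cases
\begin{equation}\label{fBound}
\sum_k\frac{\lambda_k|\wh f(k)|^2}{\psi(\lambda_k)}\le CD^2 .
\end{equation}
By \eqref{scales}, $\|g_1\|_p\le C$, $\|g_1\|_{W^{1,p}}\le C\lambda^{1/2}$, and $\|g_2\|_{H^r}\le C\lambda^{r/2-1}$ for $0\le r\le1$. Hence, by \eqref{products},
$$
\|g_1g_2\|_{H^1}\le C\big(\|g_1\|_\infty\|g_2\|_{H^1}+\|\nabla g_1\|_p\|g_2\|_{H^{1/2}}\big)\le C\big(\lambda^{1/8-1/2}+\lambda^{1/2-3/4}\big)\le C\lambda^{-1/4}.
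$$
Write $f=f_-+f_+$, where $f_-$ consists of the modes with $\lambda_k\le\lambda$. Then \eqref{fBound} and \eqref{doubling} give
$$
\|f_-\|_{H^{1/2}}\le CD\chi(\lambda),\qquad\|f_+\|_{H^{-1}}\le CD\psi(\lambda)^{1/2}/\lambda .
$$
It follows that
$$
\Big|\int fg_1g_2\Big|\le C\|f_-\|_{H^{1/2}}\|g_1\|_p\|g_2\|_2+\|f_+\|_{H^{-1}}\|g_1g_2\|_{H^1}\le CD\chi(\lambda)/\lambda .
$$
Taking the supremum over $h$ proves \eqref{resolventClaim}.

\emph{Step 4: from resolvents to semigroups.} The three semigroups are analytic, so
$$
P_\tau b-P'_\tau b'-P^0_\tau g=\frac1{2\pi i}\int e^{z\tau}(U-U'-U^0)\,dz,
$$
where we integrate along the rays $z=z_0+1/\tau+re^{\pm i\vartheta}$, $r\ge0$. On these rays $|e^{z\tau}|\le Ce^{-cr\tau}$ and $|z|\ge c/\tau$. The monotonicity properties of $\chi$ give $\chi(|z|)/|z|\le C\tau\chi(T/\tau)$. So the integral has $L^2$-norm at most $CD\chi(T/\tau)$. For $1\le\mu\le T/\tau$, choose $l$ with $2^l\le\mu<2^{l+1}$. Then $\mu^{-1/4}\psi(\mu)^{1/2}\le2\cdot2^{-l/4}\psi(2^l)^{1/2}$ and $e^{-2^l\tau}\ge e^{-T}$. This proves the lemma. \qed

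\bigskip\noindent{\bf Proof of Theorem \ref{StabThm}:} By Proposition \ref{StrategyProp} and \eqref{isometry}, it suffices to show that for all $\theta,\theta'\in\Theta_0$ and all $m$,
\begin{equation}\label{keyBound}
\int q_m\big(P_\cdot b(y)-P'_\cdot b'(y)\big)\rho(y)\,dy\le CD^2 .
\end{equation}
In the notation of Lemma \ref{ForecastLemma}, write $P_\tau b-P'_\tau b'=P^0_\tau g+R_\tau$.

The function $\gamma(\tau):=\|R_\tau\|_{L^2(\rho)}$ is bounded. We apply Lemma \ref{ComparisonLemma}, then Lemma \ref{ForecastLemma} and the triangle inequality for $q_m^{1/2}$, and finally Lemma \ref{wLemma}. This gives
$$
\Big(\int q_m(R_\cdot(y))\rho(y)\,dy\Big)^{1/2}\le q_m(\gamma)^{1/2}\le CD\sum_{l=0}^\infty2^{-l/4}\psi(2^l)^{1/2}w(2^l)^{1/2}\le CD .
$$
To justify the second inequality, one first replaces $\gamma$ by its minimum with a partial sum of its majorant from Lemma \ref{ForecastLemma}. These minima converge to $\gamma$ in $L^2(0,T)$.

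For the other part, let $-\mu_l$ be the eigenvalues of $L_0$, and let $g_l$ be the coefficients of $g$ in a real orthonormal eigenbasis of $L^2(\rho)$. By Lemma \ref{wLemma},
\begin{equation}\label{mainPart}
\int q_m(P^0_\cdot g(y))\rho(y)\,dy\le C\sum_l\frac{g_l^2}{\psi(1+\mu_l)}=C\sup_{0\ne h\in H^2}\frac{\big(\int\delta(\rho b)h\,dy\big)^2}{\langle h,\psi(1-L_0)h\rangle_{L^2(\rho)}} .
\end{equation}
We estimate the denominator by quadratic interpolation \citep{Donoghue}. Let $A\ge1$ be a self-adjoint operator on a Hilbert space with norm $|\cdot|$. By \eqref{psiDef} and the spectral theorem,
$$
\langle h,\psi(A)h\rangle=\kappa|h|^2+\eta|Ah|^2+\int_{(0,\infty)}\min_{h_1}\big(r|h-h_1|^2+r^{-1}|Ah_1|^2\big)\,\nu(dr),
$$
where $h$ and $h_1$ lie in the domain of $A$. By Lemma \ref{EllipticLemma}, $\|h\|_{L^2(\rho)}\asymp\|h\|_2$ and $\|(1-L_0)h\|_{L^2(\rho)}\asymp\|h\|_{H^2}$. Using the formula once for $1-L_0$ and once for one minus the Laplacian, we see that the denominator in \eqref{mainPart} is at least $c\sum_k\psi(\lambda_k)|\wh h(k)|^2$. So \eqref{mainPart} is at most $CD^2$, and \eqref{keyBound} follows. \qed

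\bigskip\noindent{\bf Proof of Corollary \ref{ConstraintCor}:} Let $J_b(x)<\infty$ and $\varrho^2=\bE[\|x-x'\|^2]$. By convexity of $f$ and the parallelogram identity,
$$
J_{b'}(x)+J_{b'}(x')\ge2J_{b'}\Big(\frac{x+x'}2\Big)+\frac{\varrho^2}2\ge2J_{b'}(x')-2\varepsilon+\frac{\varrho^2}2 .
$$
The projection of $\Gamma[(b-b')(Y_\cdot)]$ onto $\bA$ is the limit of $2(V_m^\theta-V_m^{\theta'})$. By \eqref{isometry} and \eqref{keyBound}, it has norm at most $CD$. Since $x-x'\in\bA$,
$$
J_b(x')-J_b(x)=J_{b'}(x')-J_{b'}(x)+\bE\Big[\int_0^T(x_t-x'_t)(b-b')(Y_t)\,dt\Big]\le2\varepsilon-\frac{\varrho^2}2+CD\varrho .
$$
Maximizing over $\varrho$ gives the result. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{MainThm}:} From \eqref{doubling} and $n\le K^{d+2s}\le2^{d+2s}n$ we get
\begin{equation}\label{rnForms}
\frac1n\sum_{|k|_\infty\le K}\frac1{\psi(\lambda_k)}\asymp r_n,\qquad\frac{K^{-2s}}{\psi(K^2)}\le\frac{K^d}{n\psi(K^2)}\le Cr_n .
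\end{equation}

\emph{Step 1: estimating the fluxes.} The integrals \eqref{empirical} can be defined pathwise, without reference to the model \citep{Karandikar}. By stationarity, $\bE[\wt\Phi_k]=\Phi_k(\theta)$. We claim that
\begin{equation}\label{variance}
\bE\big[\,|\wt\Phi_k-\Phi_k(\theta)|^2\big]\le C/n .
\end{equation}
We use the martingale decomposition of \citet{KV}. Let $f$ be a bounded real function and $\bar f=\int f\rho$. For real $h\in W^{2,p}$, \eqref{decomposition} gives
$$
-\int\rho h\,Lh=\frac12\int\rho\,\nabla h\cdot a\nabla h.
$$
So the kernel of $L$ consists of the constants. Its range is orthogonal to $\rho$. By the Fredholm alternative there is $h\in W^{2,p}$ with $-Lh=f-\bar f$ and $\int h\rho=0$. Poincar\'e's inequality yields $\|h\|_{H^1}^2\le C\int\rho hf\le C\|h\|_{H^1}\|f\|_{H^{-1}}$. By It\^o's formula,
$$
\int_{-n}^{-1}(f(Y_t)-\bar f)\,dt=h(Y_{-n})-h(Y_{-1})+\int_{-n}^{-1}\nabla h(Y_t)\cdot a(Y_t)^{1/2}\,dW_t .
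$$
The second moment of this expression is therefore at most $Cn\|f\|_{H^{-1}}^2$.

We apply this to the real and imaginary parts of $e_kb$, $e_k\beta$, $e_k$ and $e_ka$. The first two functions are bounded in $H^{-1}$. The last two have $H^{-1}$-norm at most $C\lambda_k^{-1/2}$, because $a$ is Lipschitz. The martingale parts of $\wt\Phi_k$ have variance at most $C/n$. This proves \eqref{variance}.

\emph{Step 2: the upper bound.} For $\Psi=(\Psi_k)$ let $|\Psi|_K^2=\sum_{|k|_\infty\le K}|\Psi_k|^2/\psi(\lambda_k)$. The vectors $(\Phi_k(\theta))_{|k|_\infty\le K}$ with $\theta\in\Theta_s$ form a bounded set in a finite-dimensional space. Those with continuous $b$ are dense in it, because mollifying $b$ preserves $\Theta_s$ and does not affect $\rho$. So there is a finite set $\Theta'\subset\Theta_s$ of coefficients with continuous price drift whose flux vectors form a $\sqrt{r_n}$-net for $|\cdot|_K$.

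Let $\wt\theta$ minimize $|\Phi(\theta')-\wt\Phi|_K$ over $\theta'\in\Theta'$, with ties broken in a fixed order. Then $\wt\theta$ is $\cF_{-1}$-measurable, and
$$
|\Phi(\wt\theta)-\Phi(\theta)|_K\le2|\wt\Phi-\Phi(\theta)|_K+\sqrt{r_n}.
$$
By Lemma \ref{EllipticLemma}(a), $\sum_k\lambda_k^s|\Phi_k|^2\le C$ on $\Theta_s$. The modes with $|k|_\infty>K$ thus contribute at most $CK^{-2s}/\psi(K^2)$ to $D(\theta,\wt\theta)^2$. Together with \eqref{variance} and \eqref{rnForms}, this gives $\bE[D(\theta,\wt\theta)^2]\le Cr_n$.

By Proposition \ref{StrategyProp}, $\Reg_\bP(x^{\wt\theta})=\lim_m\bE[\|V_m^{\wt\theta}-V_m^\theta\|^2]$. The summands of $V_m^{\wt\theta}-V_m^\theta$ are orthogonal, and the $i$th of them depends only on $\wt\theta$ and $Y_{t_i}$. Given $\cF_{-1}$, the density of $Y_{t_i}$ is at most $C\rho$ by Lemma \ref{EllipticLemma}. So \eqref{keyBound} implies
$$
\Reg_\bP(x^{\wt\theta})\le C\,\bE\big[\,D(\theta,\wt\theta)^2\big]\le Cr_n .
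$$
By Proposition \ref{StrategyProp}(b), each of the finitely many $x^{\theta'}$, $\theta'\in\Theta'$, can be replaced by a trading rule at an arbitrarily small additional cost, uniformly in $\bP$. Hence $\cR_n\le Cr_n$.

\emph{Step 3: the lower bound.} We use Assouad's hypercube method \citep{Tsybakov}. Let $Y$ be a stationary Brownian motion on $\bT^d$, let $M$ be an independent Brownian motion, and let $S_{-n}=0$. Fix a smooth function $\zeta\ge0$, not identically zero, with support in $(0,\frac1{6d})^d$ and $\|\zeta\|_{W^{s,\infty}}\le1$. For $i\in\{0,\dots,K-1\}^d$ and $y\in[0,1)^d$ put $b_i(y)=K^{-s}\zeta(Ky-i)$. Let $\sigma_i$ be independent fair signs, independent of $(Y,M)$, and take $b=\sum_i\sigma_ib_i$.

For every choice of signs, the coefficients lie in $\Theta_s$. The optimal strategy is $\bar x+\sum_i\sigma_iV_i$, where $V_i$ is the limit of \eqref{Vm} for the drift $b_i$. It depends only on $(Y_t)_{0\le t\le T}$. Define
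$$
I_i=\int_{-n}^Tb_i(Y_t)^2\,dt,\qquad Z_i=\int_{-n}^Tb_i(Y_t)\,dS_t=\sigma_iI_i+\int_{-n}^Tb_i(Y_t)\,dM_t .
$$
The $b_i$ have disjoint supports. Given $Y$, the likelihood of $S$ is thus $\prod_i\exp(\sigma_iZ_i-I_i/2)$. Given the entire path of $(S,Y)$, the signs are therefore independent, with variances $\cosh^{-2}Z_i$. By Proposition \ref{StrategyProp}(a), the regret of any trading rule, averaged over the signs, is at least
$$
\sum_i\bE\big[\,\|V_i\|^2\cosh^{-2}Z_i\big].
$$

Let $A_i$ be the event $\{\int_{-n}^{-1}b_i(Y_t)^2\,dt\le2\}$. The integral has mean at most $nK^{-2s-d}\le1$, so $\bP[A_i]\ge1/2$. On $A_i$ we have $I_i\le T+3$, and hence $\bE[\cosh^{-2}Z_i\,|\,Y]\ge c$. Given $(Y_t)_{t\le-1}$, the density of $Y_0$ on $\bT^d$ is at least $c$. By the Markov property, $\bE[\|V_i\|^21_{A_i}]\ge c\,\bE[\|V_i\|^2]$. Therefore $\cR_n\ge c\sum_i\bE[\|V_i\|^2]$.

The Fourier modes diagonalize the semigroup of $Y$. So \eqref{isometry} and Lemma \ref{wLemma} give
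$$
\bE\big[\,\|V_i\|^2\big]=\frac14\sum_kw(2\pi^2|k|^2)\,|\wh{b_i}(k)|^2\ge c\sum_{|k|_\infty\le K}\frac{|\wh{b_i}(k)|^2}{\psi(\lambda_k)} .
$$
For $|k|_\infty\le K$ and $y$ in the support of $\zeta$, we have $|2\pi k\cdot y/K|\le\pi/3$. Hence $|\wh{b_i}(k)|\ge\frac12K^{-s-d}\int\zeta$. Summing over the $K^d$ indices $i$ and using \eqref{rnForms}, we obtain
$$
\cR_n\ge cK^{-2s-d}\sum_{|k|_\infty\le K}\frac1{\psi(\lambda_k)}\ge c\,r_n .
$$
This completes the proof. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{ExamplesThm} and Corollary \ref{CriterionCor}:} In case (a), $\eta\omega^2\le\psi(\omega)\le\psi(1)\omega^2$ for $\omega\ge1$. In case (b), $\nu(dr)$ is proportional to $r^{\alpha-1}\,dr$, so $\psi(\omega)-\kappa$ is proportional to $\omega^{1+\alpha}$. In case (c), $\psi$ is bounded. In each case $\psi(k^2)\asymp k^{d_*}$, so that $r_n\asymp n^{-1}\sum_{k\le K}k^{d-1-d_*}$. This proves Theorem \ref{ExamplesThm}.

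By Theorem \ref{MainThm}, $n\cR_n$ is bounded if and only if $\sum_kk^{d-1}/\psi(k^2)<\infty$. By \eqref{doubling}, this is equivalent to the integral condition of the corollary. For $s=0$, $r_n$ is comparable to the average of $1/\psi(k^2)$ over $k\le K$ with weights $k^{d-1}$. It tends to zero if and only if $\psi$ is unbounded. This is the case if $\eta>0$. If $\eta=0$, then $\psi(\omega)$ increases to $\kappa+\int r\,\nu(dr)=\kappa-G'(0+)$. \qed

\end{document}
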